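# The Nelder–Mead Algorithm in One Variable without Unimodality

Claude

*Autonomous unpublished manuscript*

**Abstract**

Nazareth and Tseng proved that the Nelder–Mead algorithm with golden-section coefficients converges linearly on unimodal functions of one variable. We show that neither the golden ratio nor unimodality is needed. Suppose that the outside contraction coefficient is below 1, the expansion coefficient is at least 1, and the iterates are bounded. On a piecewise strictly monotone function of one variable, the unmodified algorithm then converges linearly to a local minimizer. On any continuous function of one variable, some cluster point is a limit of local minimizers. For the golden-section coefficients we find the exact worst-case rate on unimodal functions, which is the square of the earlier bound. In two variables, we show that the algorithm can fail on $x^2+y^2$ when the expansion coefficient has a particular value near 60.6 and the other coefficients are standard.

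**Key Words.** Unconstrained minimization, Nelder–Mead algorithm, golden-section search, multimodal function, linear convergence.

## 1 Introduction

We wish to find a local minimizer of a function $f$ of $n$ real variables by comparing function values. The Nelder–Mead (NM) algorithm [8] does this by reflecting, expanding, contracting and shrinking a simplex. Its convergence theory is incomplete even for $n=1$.

Lagarias, Reeds, Wright and Wright [5] treated strictly convex functions of one variable with bounded level sets. They proved convergence when an expansion does not shorten the simplex, and a linear rate when the reflection coefficient is 1. Nazareth and Tseng [7, Theorem 1] weakened convexity to unimodality for one set of coefficients, built from $\alpha=(\sqrt5-1)/2$. Their proof shows that, once a minimizer is bracketed, the diameter falls by a factor $\alpha$ within two iterations.

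Results for more general functions take other forms. They modify the algorithm ([9], [10], [7, Theorem 2]), assume that the run has a sufficient decrease property [3], or study convergence of the simplices through matrix products [2]. Complexity bounds are known for a related method that keeps the simplex regular [1]. For $n=2$, McKinnon [6] gave strictly convex functions on which the NM algorithm fails, and noted that convergence was unknown even for $x^2+y^2$. Lagarias, Poonen and Wright [4] proved convergence for $n=2$ when expansions are disabled, the other coefficients are standard, and $f$ is $C^2$ with positive definite Hessian and bounded level sets.

In this paper we strengthen [7, Theorem 1] without adding any safeguard to the algorithm. Our results for $n=1$ are as follows.

- On unimodal functions, convergence is linear for every choice of coefficients with expansion coefficient at least 1 (Theorem 1). This also extends the rate of [5] to every reflection coefficient.
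- For the golden-section coefficients, the exact worst-case rate of the diameter on unimodal functions is $\alpha$ per iteration, in place of $\sqrt\alpha$ (Theorem 2).
- Our main result removes unimodality (Theorem 3). It assumes bounded iterates, an outside contraction coefficient below 1, and an expansion coefficient of at least 1. In particular, both the standard and the golden-section algorithm converge linearly to a local minimizer of every real-analytic function with bounded level sets.
- With the standard coefficients, a run on any function either expands forever or converges linearly. Among coefficients with isometric reflection, only the standard ones prevent arbitrarily long renewed expansion (Theorem 4).

Theorem 5 shows that Theorems 1 and 3 do not extend to $n=2$, even for quadratics. It uses a nonstandard expansion coefficient. We do not settle the case $n=2$ for the standard or the golden-section coefficients.

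Throughout, $\varphi=1/\alpha$, so that $\varphi=1+\alpha$ and $\alpha^2=1-\alpha$. We call $f:\mathbb R\to\mathbb R$ *unimodal with minimizer* $z$ if it is strictly decreasing on $(-\infty,z]$ and strictly increasing on $[z,\infty)$. Continuity is assumed only where stated.

## 2 The Generic Nelder–Mead Algorithm

We use Algorithm 1 of [7] with equal weights. Its coefficients $-\mu_{ic},\mu_{oc},\mu_r,\mu_e,\mu_s$ are written here as $\gamma,\beta,\rho,\chi,\sigma$. They satisfy

$$0<\gamma<1,\qquad 0<\beta<\rho<\chi,\qquad 0<\sigma<1. \tag{1}$$

**Algorithm 1.** *Choose a set $S^{(0)}$ of $n+1$ affinely independent points. Iteration $k=0,1,\dots$ forms $S^{(k+1)}$ from $S^{(k)}$ as follows. To accept a point means to substitute it for $x_{n+1}$ and end the iteration.*

1. **Sort.** *Order the vertices so that $f(x_1)\le\dots\le f(x_{n+1})$, breaking ties in any way. Put $\bar x=(x_1+\dots+x_n)/n$ and $x[\mu]=\bar x+\mu(\bar x-x_{n+1})$. Let $f_r=f(x[\rho])$.*
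2. **Reflect or expand.** *Suppose $f_r<f(x_n)$. If $f_r<f(x_1)$ and $f(x[\chi])\le f_r$, accept $x[\chi]$ (an expansion). Otherwise accept $x[\rho]$ (a reflection).*
3. **Contract outside.** *If $f(x_n)\le f_r<f(x_{n+1})$ and $f(x[\beta])\le f_r$, accept $x[\beta]$.*
4. **Contract inside.** *If $f_r\ge f(x_{n+1})$ and $f(x[-\gamma])<f(x_{n+1})$, accept $x[-\gamma]$.*
5. **Shrink.** *If no point was accepted, put $S^{(k+1)}=x_1+\sigma(S^{(k)}-x_1)$.*

The *standard* and the *golden-section* coefficients are, respectively,

$$(\gamma,\beta,\rho,\chi,\sigma)=(\tfrac12,\tfrac12,1,2,\tfrac12), \tag{2}$$

$$(\gamma,\beta,\rho,\chi,\sigma)=(\alpha^2,\alpha,1,\varphi,\alpha^2). \tag{3}$$

**Note 1.** For $n=1$, let $x^{(k)}$ and $w_k$ be the best and the worst vertex of $S^{(k)}$, and let $d_k=|x^{(k)}-w_k|$. Since $x^{(k)}\in S^{(k+1)}$, the values $f(x^{(k)})$ are nonincreasing. They decrease strictly at reflections and expansions. The ratio $d_{k+1}/d_k$ is the coefficient of the step taken.

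**Note 2.** To *normalize* an iteration with $n=1$ is to choose the affine coordinate in which $w_k=-1$ and $x^{(k)}=0$. The possible new vertices are then $\rho,\chi,\beta,-\gamma,-\sigma$. If $f$ is strictly monotone on $[-1,\chi]$, the iteration is an expansion. For $f$ strictly monotone on $\mathbb R$, this gives the divergent alternative in [7, Theorem 1].

## 3 Convergence on Unimodal Functions

Let $f$ be unimodal with minimizer $z$. We use the following fact and its mirror image:

$$a<b,\quad f(a)\ge f(b)\quad\Longrightarrow\quad z>a\ \text{ and }\ f(t)>f(a)\ \text{ for all }t<a. \tag{4}$$

Also, the value at a point strictly between $a$ and $b$ is less than $\max\{f(a),f(b)\}$. So every attempted contraction succeeds, there are no shrinks, and $f(w_k)$ is nonincreasing.

**Theorem 1.** *Assume $n=1$ and $\chi\ge1$. There are constants $C$ and $\theta\in(0,1)$, depending only on the coefficients (1), with the following property. If $f$ is unimodal with minimizer $z$, then some iteration is not an expansion, and if $K$ is the first such iteration, then*

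$$|x^{(k)}-z|\le Cd_k,\qquad d_k\le C\theta^{k-j}d_j\qquad(K<j\le k).$$

*If instead $\chi<1$, the algorithm fails to minimize $x^2$ from some initial simplices.*

The first inequality and the threshold $\chi\ge1$ follow the convex analysis in [5]. For the rate we bound the total distance travelled by the worst vertices.

**Proof.** Let $\chi\ge1$. If every iteration were an expansion, $w_k$ would advance in one direction by at least $d_0$ per iteration. By (4) it cannot pass $z$. So $K$ exists.

Put $m=\min\{\gamma,\beta\}$, so that $m\le d_{k+1}/d_k\le\chi$, and put $N=(1+\chi)/m$. Normalize iteration $k$. If it is not an expansion, then $f(\rho)\ge f(0)$ or $f(\chi)>f(\rho)$. By (4), $z$ lies in $(-1,\chi)$, and so does the new best vertex. Thus $|x^{(k+1)}-z|\le Nd_{k+1}$. If it is an expansion, then $z>0$, and $z\le N$ implies $|z-\chi|\le\max\{z,\chi\}\le N\chi$. By induction,

$$|x^{(k)}-z|\le Nd_k,\qquad |w_k-z|\le(N+1)d_k\qquad(k>K). \tag{5}$$

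We claim that any two of $w_k,w_{k+1},w_{k+2}$ are at least $cd_k$ apart, where

$$c=m\min\{1-\gamma,\ \rho-\beta\}.$$

Normalize iteration $k$ again. Then $w_{k+1}\in\{-\gamma,0,\beta\}$, so in the original coordinate

$$|w_{k+1}-w_k|\ge(1-\gamma)d_k. \tag{6}$$

Applied at $k$ and at $k+1$, this settles the two adjacent pairs.

For the remaining pair, note that the normalized $S^{(k+1)}$ lies in $[-\gamma,\infty)$. Hence $w_{k+2}\ge-\gamma$, unless $w_{k+2}$ is the new point of an outside contraction directed to the left. In that case the reflection point $r$ of iteration $k+1$ satisfies $f(r)<f(w_{k+1})\le f(-1)$. So $r>-1$ by (4), and $w_{k+2}\ge r+(\rho-\beta)m$. The claim follows.

Fix $k>K$. No worst vertex equals $z$, so we can split $w_k,w_{k+1},\dots$ into two subsequences according to their side of $z$. Each moves monotonically toward $z$, because $f(w_j)$ is nonincreasing. For every $j\ge k$, two of $w_j,w_{j+1},w_{j+2}$ are consecutive terms of one subsequence. A given pair serves at most two values of $j$. Therefore

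$$c\sum_{j\ge k}d_j\le2|w_k-z|+2|w_l-z|, \tag{7}$$

where $l>k$ is the first index with $w_l$ on the opposite side from $w_k$. If there is no such index, omit the last term.

If $l=k+1$, then $d_l\le\chi d_k$. If $l\ge k+2$, then $w_{l-2}$ and $w_{l-1}$ both lie between $w_k$ and $z$, so (5) and (6) give

$$d_l\le\chi^2d_{l-2}\le\frac{\chi^2(N+1)}{1-\gamma}\,d_k.$$

By (5) and (7), the tails $T_k=\sum_{j\ge k}d_j$ thus satisfy $T_k\le Cd_k$, for some $C>N$ depending only on the coefficients. Hence $T_{k+1}=T_k-d_k\le\theta T_k$ with $\theta=1-1/C$, and

$$d_k\le T_k\le\theta^{k-j}T_j\le C\theta^{k-j}d_j.$$

If $\chi<1$, then every coefficient is below 1. The best vertex travels at most a fixed multiple of $d_0$ and cannot reach a distant minimizer. ∎

For the coefficients (3) we can find the rate exactly. The proof refines the golden-section triples of [7] by recording when the far end of a triple is no better than the worst vertex.

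**Theorem 2.** *For the coefficients (3), Theorem 1 holds with $C=\varphi^2$ and $\theta=\alpha$. No smaller $\theta$ is possible for any $C$, even for strictly convex $C^1$ functions.*

**Proof.** We give each normalized simplex after iteration $K$ one of the following types.

| Type | Property | Weight |
|---|---|---|
| A | $f(\varphi)\ge f(0)$ | $1$ |
| B | $f(\alpha)\ge f(-1)$ | $\alpha$ |
| C | $f(\varphi^2)\ge f(0)$ | $\varphi$ |
| D | $f(\alpha)>f(0)$ | $1$ |

Every step other than an expansion produces a simplex of one of these types.

- A reflection gives type D, by comparison with the rejected point $\varphi$.
- An outside contraction gives type A if $0$ stays best (use the point $-1$), and type B otherwise (use $1$).
- An inside contraction gives type C if $0$ stays best (use $1$), and type A otherwise (use $-1$).

Let $V_k$ be $d_k$ times the weight. The list shows that $V_{k+1}\le\alpha d_k$ after any contraction. We check that types can always be assigned so that $V_{k+1}\le\alpha V_k$.

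*Type A.* An expansion is impossible. After a reflection, the inequality $f(\varphi)\ge f(0)$ says that the new simplex has type B. So $V_{k+1}\le\alpha d_k=\alpha V_k$ in every case.

*Type B.* By (4), $f(1)>f(\alpha)\ge f(-1)$, so the step is an inside contraction. The new simplex has type A even if $0$ stays best (use the point $\alpha$). So $V_{k+1}=\alpha^2d_k=\alpha V_k$.

*Type C.* A reflection gives type D. An expansion gives type B (use the point $\varphi^2$) and diameter $\varphi d_k$. So $V_{k+1}\le d_k=\alpha V_k$ in every case.

*Type D.* By (4), $f(1)>f(0)$, so the step is a contraction and $V_{k+1}\le\alpha V_k$.

Since $\alpha d_k\le V_k\le\varphi d_k$, we get $d_k\le\varphi^2\alpha^{k-j}d_j$. In every type the normalized minimizer lies in $(-1,\varphi^2)$, so $|x^{(k)}-z|\le\varphi^2d_k$.

For sharpness, let $f(0)=0$ and

$$f(x)=x^2\left(1-\epsilon\,\operatorname{sgn}(x)\cos\frac{\pi\ln|x|}{\ln\alpha}\right)\qquad(x\ne0).$$

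This function is $C^1$, and $f''=2+O(\epsilon)$ uniformly on $x\ne0$. So it is strictly convex for small $\epsilon>0$. Start from $\{-1,0\}$. If $w_k=-(-\alpha)^k$, then

$$0<f(-w_k)=(1-\epsilon)\alpha^{2k}<(1+\epsilon)\alpha^{2k}=f(w_k).$$

By induction, every step is an outside contraction and $d_k=\alpha^k$. ∎

## 4 Convergence without Unimodality

On a multimodal function the algorithm can leave a bracket and jump between valleys, gaining arbitrarily little at each jump. Safeguarded methods exclude this by requiring sufficient decrease. The next lemma shows that the fixed ratios between step lengths already prevent endless jumping among finitely many places.

**Lemma 1.** *Assume $n=1$ and $\beta<1$, and let $f:\mathbb R\to\mathbb R$ be arbitrary. If $\{x^{(k)}\}$ is bounded and has finitely many cluster points, then it converges and $d_k\to0$.*

**Proof.** Call iteration $k$ a *move* if $x^{(k+1)}\ne x^{(k)}$. For a move, $|x^{(k+1)}-x^{(k)}|=d_{k+1}$. Reflections and expansions are moves. All other steps multiply the diameter by at most $\tau=\max\{\gamma,\beta,\sigma\}<1$. So the lemma is clear if there are finitely many moves.

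Otherwise, let $y_0,y_1,\dots$ be the successive positions of the best vertex, and put $\Delta_i=y_{i+1}-y_i\ne0$. Let $m_i$ be the number of iterations strictly between the moves $\Delta_i$ and $\Delta_{i+1}$. Up to sign, $\Delta_{i+1}/\Delta_i$ is a product of $m_i+1$ coefficients, and

$$|\Delta_{i+1}|\le\max\{\chi,1\}\,\tau^{m_i}|\Delta_i|. \tag{8}$$

Let $p_i$ be a cluster point nearest to $y_i$, and put $D_i=p_{i+1}-p_i$. The $D_i$ take finitely many values, and

$$y_i-p_i\to0,\qquad\Delta_i-D_i\to0. \tag{9}$$

By (8) and (9), for large $i$ the equality $D_i=0$ implies $D_{i+1}=0$. If $D_i=0$ for all large $i$, then $y_i$ converges and $\Delta_i\to0$. The diameter only decreases between moves, so $d_k\to0$, as required.

It remains to exclude the case where $D_i\ne0$ for all large $i$. Then $|\Delta_i|$ is bounded above and bounded away from zero. By (8) the $m_i$ are bounded, so $\Delta_{i+1}/\Delta_i$ takes finitely many values. So does $D_{i+1}/D_i$. The difference of these two ratios tends to zero by (9), and hence it is eventually zero.

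Thus $\Delta_i/D_i$ is eventually constant, and by (9) the constant is 1. It follows that $y_i-p_i$ is eventually constant, and by (9) this constant is 0. So the best vertex takes finitely many positions, and $f(x^{(k)})$ is eventually constant. From then on there are no reflections or expansions, so $d_k\to0$. This contradicts the lower bound on $|\Delta_i|$. ∎

Call a point $p$ *regular* if, for some $\delta>0$, $f$ is strictly monotone on each of $[p-\delta,p]$ and $[p,p+\delta]$. Every point is regular when $f$ is unimodal. The same holds when $f$ is *piecewise strictly monotone*, meaning that a locally finite set of points cuts $\mathbb R$ into closed intervals on each of which $f$ is strictly monotone. This class contains every $C^1$ function with isolated stationary points, and hence every nonconstant real-analytic function.

**Theorem 3.** *Assume $n=1$ and $\beta<1\le\chi$. Let $f:\mathbb R\to\mathbb R$, and assume that $\{x^{(k)}\}$ is bounded, as it is whenever $\{x:f(x)\le f(x^{(0)})\}$ is bounded.*

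*(a) If every cluster point of $\{x^{(k)}\}$ is regular, then $x^{(k)}$ converges to a strict local minimizer $x^*$, and*

$$|x^{(k)}-x^*|+d_k=O(\theta^k).$$

*Here $\theta<1$ depends only on the coefficients. For the coefficients (3) one can take $\theta=\alpha$.*

*(b) If $f$ is continuous, then some cluster point lies in the closure of the set of local minimizers of $f$.*

**Proof.** (a) Since $f(x^{(k)})$ is nonincreasing, the iterates that lie in an interval of strict monotonicity form a monotone sequence. Each regular point therefore has a neighborhood containing at most two cluster points. The set of cluster points is compact, so it is finite. By Lemma 1, $x^{(k)}$ converges to a point $x^*$ and $d_k\to0$.

Take $\delta$ from the regularity of $x^*$. From some iteration on, all vertices and trial points lie in $I=[x^*-\delta,x^*+\delta]$. There are three cases.

- If $f$ is strictly monotone on $I$, then all later steps are expansions, by Note 2. As $\chi\ge1$, this contradicts $d_k\to0$.
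- If $f$ increases up to $x^*$ and then decreases, then no later best vertex equals $x^*$. On each side the iterates move monotonically away from $x^*$. This contradicts $x^{(k)}\to x^*$.
- If $f$ decreases down to $x^*$ and then increases, then $x^*$ is a strict local minimizer. Extend the restriction of $f$ to $I$ to a unimodal function on $\mathbb R$. The rest of the run is also a run on this extension, so Theorems 1 and 2 give the rate.

(b) We show that every point $p$ outside the closure of the local minimizers is regular. Choose a compact interval $I$, centered at $p$, that contains no local minimizer. For $a<b<c$ in $I$ we have

$$f(b)>\min\{f(a),f(c)\},$$

since otherwise the minimum of $f$ on $[a,c]$ would be attained in the interior. Let $q$ maximize $f$ on $I$. Taking $c=q$ shows that $f$ is strictly increasing on $I$ up to $q$. Taking $a=q$ shows that it is strictly decreasing from $q$ on. So $p$ is regular.

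If (b) failed, all cluster points would therefore be regular. By (a) the iterates would converge to a local minimizer, a contradiction. ∎

In particular, the cluster point in (b) satisfies $f'=0$ if $f$ is $C^1$, and also $f''\ge0$ if $f$ is $C^2$. Neither fortified descent nor quasiconvexity is used.

**Note 3.** The condition $\beta<1$ cannot simply be omitted. Take $(\gamma,\beta,\rho,\chi,\sigma)=(\frac12,2,3,4,\frac14)$ and a polynomial with $f'(0)\ne0$ and

$$f(0)<f(-4)<f(-6)<f(2)<f(3)<f(-1)=f(-2)=f(12).$$

Starting from $\{-1,0\}$, the best vertex stays at $0$ while the worst cycles through $-1,2,-4$.

**Note 4.** Without regularity the linear rate can fail for the coefficients (3), even when $f$ is $C^\infty$. Start from $\{-1,0\}$. For $j=0,1,\dots$, prescribe $3\cdot2^j$ reflections followed by a shrink that keeps the best vertex. The best vertices $y_0<y_1<\cdots$ converge, and $d_k$ decays only like a power of $k$.

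To realize this run, put $y_{-1}=-1$. Because $\varphi$ and $\varphi^2$ are not integers, every other evaluated point lies strictly between two consecutive $y_i$. Choose a strictly decreasing positive sequence $c_i$. Give $y_i$ the value $c_i$, and give the value $c_{i-1}$ to any other point first evaluated while $y_i$ is best. These values produce the prescribed steps. The evaluated points accumulate only at $\lim y_i$. So if $c_i\to0$ fast enough, a sum of bumps with disjoint supports is a $C^\infty$ function with these values.

The standard coefficients do not have this defect. The reason is that the bracketing argument of [5], applied to them, never has to look outside the bracket.

**Theorem 4.** *Assume $n=1$.*

*(a) Take the coefficients (2) and any $f:\mathbb R\to\mathbb R$. If some iteration $K$ is not an expansion, then no later iteration is an expansion, and there is a point $x^*$ with*

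$$d_{k+2}\le d_k/2,\qquad|x^{(k)}-x^*|\le3d_k\qquad(k>K).$$

*If $f$ is continuous, $x^*$ lies in the closure of the set of local minimizers.*

*(b) Take any other coefficients with $\rho=1$. For every $M$ there is a run, on a polynomial with bounded level sets, whose first iteration is not an expansion and whose next $M$ iterations are all expansions.*

**Proof.** (a) Say that a normalized simplex has type $m\in\{1,2\}$, with bracket $[-1,m]$, if $f(m)\ge f(0)$.

A reflection has $f(2)>f(1)$. It produces type 1, with bracket $[0,2]$ in the old coordinate. A contraction or shrink has $f(\pm1)\ge f(0)$ and new vertex $\pm\frac12$. It produces type 2 if $0$ stays best and type 1 otherwise, with a bracket contained in $[-1,1]$.

Type 1 allows only a contraction or a shrink. Type 2 also allows a reflection, but not an expansion. So after iteration $K$ the brackets are nested, and at least one of any two consecutive steps halves the diameter. The $k$th bracket contains $x^{(k)}$ and has length at most $3d_k$. Let $x^*$ be the common point of the brackets. If $f$ is continuous, its minimum on each bracket is attained at an interior point, which is a local minimizer.

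(b) Start from $w_0=-1$ and $x^{(0)}=0$. Any finite list of values at distinct points is interpolated by a polynomial with bounded level sets. So we can force an expansion whenever neither of its two trial points has been evaluated before.

If $\chi\ne2$, begin with a reflection. The next trial points are $2$ and $1+\chi$, and later ones lie farther to the right. All of them are new.

Now let $\chi=2$. Measured from the best vertex in units of the diameter, an unbroken run of expansions tests the points $1,2,4,6,10,14,\dots$ ahead. This list contains both $t$ and $t-1$ only if $t=2$. In each case below we have two choices for the first iteration, and each leaves exactly one evaluated point ahead.

- If $\gamma\ne\frac12$, contract inside. The point ahead is at distance $1/\gamma$ if $0$ stays best, and at distance $1/\gamma-1$ otherwise.
- If $\beta\ne\frac12$, contract outside. The two distances are $1/\beta$ and $1/\beta-1$.
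- If $\gamma=\frac12\ne\sigma$, shrink after a failed inside contraction and keep $0$ best, or shrink after a failed outside contraction and make $-\sigma$ best. The two distances are $1/\sigma$ and $1/\sigma-1$.

In each case one of the two distances is missing from the list. For that choice all later trial points are new. ∎

## 5 A Quadratic Example in Two Variables

We now show that the restriction to $n=1$ in Theorems 1 and 3 is necessary. Like McKinnon's example [6], ours repeats a fixed pattern of steps at ever smaller scales. We use the parabolic model of [4] and choose $\chi$ so that the pattern preserves the flatness defined there, which is the area divided by the cube of the width.

**Theorem 5.** *Let $n=2$, $\rho=1$ and $\gamma=\beta=\frac12$, with any $\sigma$. There is an algebraic number $\chi\approx60.614$ with the following property. For every strictly convex quadratic $f$, there is a nondegenerate initial triangle from which the vertices generated by Algorithm 1 converge to a nonstationary point of $f$.*

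**Proof.** Write points as $(x,y)$. The polynomial

$$(21295H-8149)^2(9287H-28765)-2^{47}(2H-1) \tag{10}$$

changes sign on $[9.9777777,\ 9.9777778]$. Let $H$ be a root in this interval, and put

$$\lambda=2^{-19}(21295H-8149)\approx0.389724,\qquad\chi=1024\lambda^3.$$

Start with $P_0=(0,0)$, $P_1=(1,0)$ and $P_2=(H,1)$. Define $P_3,\dots,P_{18}$ by the sixteen steps listed in Table 1. Each step replaces the indicated vertex $P$ of the current triangle $\{P,Q,R\}$ by

$$\tfrac12(1+\mu)(Q+R)-\mu P.$$

Let $F(x,y)=x^2-1.005x-By$, where $B\approx107.82132$ is the solution of the linear equation

$$F(P_{17})-F(P_{15})=\lambda^2\bigl(F(P_0)-F(P_1)\bigr). \tag{11}$$

| $j$ | Removed | $\mu$ | $x(P_j)$ | $y(P_j)$ | $F(P_j)$ | $F$ at reflection point |
|---|---|---|---|---|---|---|
| 0 | | | 0 | 0 | 0 | |
| 1 | | | 1 | 0 | −0.0050 | |
| 2 | | | 9.977778 | 1 | −18.2929 | |
| 3 | $P_0$ | −1/2 | 2.744444 | 0.250000 | −22.1815 | 1.6576 |
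| 4 | $P_1$ | 1/2 | 9.041667 | 0.937500 | −28.4176 | −9.1470 |
| 5 | $P_2$ | 1/2 | 3.850694 | 0.390625 | −31.1598 | −18.7638 |
| 6 | $P_3$ | 1/2 | 8.297049 | 0.871094 | −33.4200 | −23.4633 |
| 7 | $P_4$ | 1/2 | 4.589974 | 0.477539 | −35.0340 | −28.4316 |
| 8 | $P_5$ | −1/2 | 5.147103 | 0.532471 | −36.0919 | −30.7200 |
| 9 | $P_6$ | −1/2 | 6.582793 | 0.688049 | −37.4689 | −14.3517 |
| 10 | $P_7$ | 1 | 7.139922 | 0.742981 | −36.3063 | −36.3063 |
| 11 | $P_8$ | −1/2 | 6.004230 | 0.623993 | −37.2632 | −31.9612 |
| 12 | $P_{10}$ | 1/2 | 5.870307 | 0.612541 | −37.4842 | −37.1604 |
| 13 | $P_{11}$ | 1 | 6.448870 | 0.676598 | −37.8448 | −37.8448 |
| 14 | $P_9$ | 1 | 5.736383 | 0.601089 | −37.6692 | −37.6692 |
| 15 | $P_{12}$ | 1 | 6.314946 | 0.665146 | −38.1849 | −38.1849 |
| 16 | $P_{14}$ | −1/2 | 6.059146 | 0.635981 | −37.9485 | −37.5361 |
| 17 | $P_{13}$ | 1 | 5.925222 | 0.624529 | −38.1841 | −38.1841 |
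| 18 | $P_{16}$ | $\chi$ | 9.813804 | 1.181681 | −40.9626 | −38.4891 |

Table 1: One cycle of sixteen steps. Each numerical entry is within $10^{-4}$ of its exact value.

The table shows that Algorithm 1, applied to $F$, takes exactly these steps. An expansion point is tried and rejected only in rows 13 and 15, and its value exceeds 100 both times. Any two values that the algorithm compares differ by more than $5\cdot10^{-4}$, so rounding affects no decision.

We next show, by exact calculation, that the cycle repeats. Put $U=P_{15}-P_{17}$ and $V=P_{15}+P_{17}-2P_{16}$. The first fifteen steps give

$$U=2^{-19}(21295P_2-8149P_1),\qquad V=2^{-19}(9287P_2-28765P_1).$$

The last step gives $P_{18}-P_{17}=(U+\chi V)/2$. We have $x(U)=\lambda$. Since $H$ is a root of (10), we also have $\chi\,x(V)=\lambda(2H-1)$. Hence $x(P_{18}-P_{17})=\lambda H$.

Let $T$ be the affine map that takes $(P_0,P_1,P_2)$ to $(P_{17},P_{15},P_{18})$. We have just shown that $x\circ T=\lambda x+x(P_{17})$. Because $21295\cdot28765-8149\cdot9287=2^{29}$, the determinant of the linear part of $T$ is

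$$\frac\chi2\det(U,V)=\frac{\chi}{1024}=\lambda^3.$$

This linear part is therefore lower triangular, with diagonal entries $\lambda$ and $\lambda^2$. In particular, $T$ has a fixed point $z$ that attracts every orbit.

In $F\circ T-\lambda^2F$, the terms in $x^2$ and in $y$ cancel. What remains is an affine function of $x$. By (11) it has equal values at $P_0$ and $P_1$, so it is constant. Thus

$$F\circ T-F(z)=\lambda^2\bigl(F-F(z)\bigr).$$

Finally, choose a nonconstant affine function $\ell$ with $\ell\circ T=\lambda^2\ell$. Then $\ell(z)=0$. The linear part of $\ell$ is not a multiple of $x$, since $\lambda^2\ne\lambda$. So $F_\delta=F+\delta\ell^2$ is a strictly convex quadratic for every $\delta>0$. For any point $P$ and any $m\ge0$,

$$\lambda^{-2m}\bigl(F_\delta(T^mP)-F(z)\bigr)=F(P)-F(z)+\delta\lambda^{2m}\ell(P)^2.$$

One cycle involves finitely many strict comparisons. For small $\delta$, the same comparisons therefore hold for $F_\delta$ at the images under $T^m$, for all $m$ at once. Algorithm 1 applied to $F_\delta$ repeats the cycle forever, and its vertices converge to $z$. But $\partial F_\delta/\partial y=-B\ne0$ at $z$.

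Algorithm 1 commutes with invertible affine changes of variables. Any two strictly convex quadratics on $\mathbb R^2$ are related by such a change and an additive constant. This proves the theorem. ∎
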